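# On the Price of Random Noisy Labels for Nearest Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor is known to keep its noise-free convergence rate under random label noise when the distribution is smooth. This work asks how much of the noise-free accuracy can be recovered on an arbitrary distribution. Suppose that $k$-nearest neighbor, with $k$ fixed, has excess error $\epsilon$ on $n$ clean examples. We show that the best error that can be guaranteed from $rn$ noisy examples is $\epsilon^{\gamma(r)+o(1)}$, for an explicit exponent $0<\gamma(r)<1$. For instance, flipping 10% of the labels at the same sample size turns $\epsilon$ into about $\epsilon^{0.33}$. The lower bound holds for every learner. The upper bound is attained in every separable metric space by the Triangular Nearest Neighbor (TNN) approach, which reads neighbors one at a time and stops at a shrinking boundary. On a single distribution, a noise-free rate $n^{-\lambda}$ with $0<\lambda<1$ becomes $(\log n/n)^{\lambda}$, and no learner can remove the logarithm. In contrast, when the clean labels are already random, nearest neighbor with growing $k$ loses only a constant factor in sample size, without any smoothness.

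## 1. Introduction

The nearest neighbor rule (Fix and Hodges, 1951; Cover and Hart, 1967) predicts from the labels of the closest training instances. It needs no model of the data, and it is often accurate on distributions for which no useful smoothness condition is known. Since it copies training labels, it is natural to ask what happens when some of them are flipped at random (Angluin and Laird, 1988).

Gao, Yang and Zhou (2016) studied this for Lipschitz conditional probabilities. They proved that symmetric noise ruins $1$-nearest neighbor, whereas their error bound for $k$-nearest neighbor keeps its noise-free order. For asymmetric noise they proposed the R$k$NN rule. These results compare two upper bounds over a class of distributions. They do not say whether the accuracy that nearest neighbor actually reaches on a given distribution survives the noise. This leads to our question:

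> If all we know is that nearest neighbor would have excess error $\epsilon$ with clean labels, what error can be guaranteed with noisy labels?

Our contributions are the following.

- We determine the answer for every fixed $k$, all noise proportions and every ratio $r$ of noisy to clean sample size. It is $\epsilon^{\gamma(r)+o(1)}$ with an explicit $\gamma(r)\in(0,1)$. Hence no constant multiple of the data restores the noise-free accuracy, but every constant fraction recovers a power of it. The latter property fails for general learners.
- We propose the TNN approach, which attains this exponent with a finite-sample bound and needs only upper bounds on the noise. For large $r$, a majority vote of fixed size has a strictly worse exponent, even if its size is tuned to the distribution.
- We determine the effect of noise on convergence rates for a single distribution. With deterministic labels, a logarithmic factor in sample size is sufficient and can be necessary. With random clean labels, an explicit constant factor is sufficient.

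**Related Work**

Cannings, Fan and Samworth (2020) compared the actual errors of $k$-nearest neighbor with and without noise. They assume twice differentiable densities and conditional probabilities near a regular decision boundary, and find that symmetric noise $\tau$ inflates the variance term by $(1-2\tau)^{-2}$. Reeve and Kabán (2019a) proved that R$k$NN attains the noise-free minimax rate up to a logarithm under smoothness, margin and identifiability conditions. They also showed that unknown noise proportions can slow the rate on non-compact spaces (Reeve and Kabán, 2019b). We assume no smoothness, and our lower bounds hold even when the noise is known.

Sequential neighbor votes were proposed by Noh, Park and Lee (2012), using the sequential probability ratio test. Balsubramani et al. (2019) stop at a widening confidence boundary and obtain distribution-dependent guarantees up to logarithmic factors. Our Corollary 1 is in the same spirit. Converging straight boundaries come from sequential analysis (Anderson, 1960; Lorden, 1976), where they reduce the expected sample size. Here they serve to protect the vote from distant neighbors of the other class.

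We measure distances by probability mass, as Chaudhuri and Dasgupta (2014) do. Our lower bounds use exponential tilting (Shannon, Gallager and Berlekamp, 1967) and randomly drawn distributions (Antos and Lugosi, 1998). Massart and Nédélec (2006) showed that sparse labelings force a logarithm in minimax bounds for VC classes under bounded noise, and the same mechanism underlies Theorem 2.

Section 2 fixes notation, and Section 3 states the theoretical results. Section 4 introduces TNN. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal X$ be a separable metric space and $\mathcal D$ a distribution on $\mathcal X\times\{0,1\}$. Write $\eta(x)=\Pr[y=1\mid x]$, $h^*(x)=I[\eta(x)\ge 1/2]$ and $\bar y=1-y$. The expected excess error of a learned classifier $h$ over the Bayes classifier $h^*$ is

$$E_x\big[\,|2\eta(x)-1|\,\Pr[h(x)\ne h^*(x)]\,\big],\tag{1}$$

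where the probability is over the training process. We denote by $\mathcal E_{\mathcal D}(k,n)$ this quantity for $k$-nearest neighbor trained on $n$ clean examples.

In the random noise model, a true label $1$ is flipped with probability $\tau_+>0$ and a true label $0$ with probability $\tau_->0$, independently across examples. Let $p_y$ be the law of the observed label $\hat y$ when the true label is $y$. We assume $\tau_++\tau_-<1$ and set

$$s=1-\tau_+-\tau_-,\qquad \Lambda=1/\min\{\tau_+,\tau_-\},\qquad \theta=(1+\tau_--\tau_+)/2 .$$

A *learner* $\mathcal A$ is any map, possibly randomized, from samples to classifiers. We denote by $\hat{\mathcal E}_{\mathcal D}(\mathcal A,N)$ its excess error (1) when it is trained on $N$ corrupted examples.

We write $\hat{\mathcal E}_{\mathcal D}(K,N)$ for the learner that predicts $1$ when at least $\theta K$ of the $K$ nearest labels are $1$. Up to the handling of ties, this is R$k$NN with known noise. For symmetric noise it is the usual majority vote.

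Distance ties are broken by independent uniform variables $U_i\in[0,1]$. For a fixed test instance $x$, the *rank* of example $i$ is

$$T_i=\Pr\nolimits_{x'}[d(x,x')<d(x,x_i)]+U_i\Pr\nolimits_{x'}[d(x,x')=d(x,x_i)],$$

where $x'$ is a fresh instance. The ranks are independent and uniform on $[0,1]$. Almost surely they sort the examples from nearest to farthest. Logarithms are natural, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

## 3. Theoretical Analysis

For $y\in\{0,1\}$ and $\alpha\in(0,1]$, define

$$M_y(\alpha)=\sum_{\hat y\in\{0,1\}}p_y(\hat y)^{\alpha}p_{\bar y}(\hat y)^{1-\alpha},\qquad g_y(\alpha)=\alpha\big(1-M_y(\alpha)^{1/\alpha}\big).$$

For $r>0$, define

$$\gamma_y(r)=\max_{0<\alpha\le1}\min\{\alpha,\ r g_y(\alpha)\},\qquad \gamma(r)=\min\{\gamma_0(r),\gamma_1(r)\}.\tag{2}$$

Our main result identifies $\gamma(r)$ as the price of noise.

**Theorem 1.** *Fix $k\ge1$ and $r>0$, and let $\mathcal X=[0,1]^d$. As $\epsilon\to0$, uniformly over $n\ge1/\epsilon$,*

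$$\inf_{\mathcal A}\ \sup_{\mathcal D:\ \mathcal E_{\mathcal D}(k,n)\le\epsilon}\ \hat{\mathcal E}_{\mathcal D}(\mathcal A,\lfloor rn\rfloor)=\epsilon^{\gamma(r)+o(1)}.$$

*The upper bound holds in every separable metric space. The lower bound holds for finitely supported distributions on $[0,1]$ with deterministic labels.*

The proof is given in Section 5.1. The exponent depends on neither $k$ nor $d$. Lemma 1 shows that $0<\gamma(r)<1$ for every $r$, and that

$$\gamma(r)=1-\frac{1+o(1)}{r\min_y\mathrm{KL}(p_y\|p_{\bar y})}\quad\text{as } r\to\infty.\tag{3}$$

For $\tau_+=\tau_-=0.1$, formula (2) gives $\gamma(1)\approx0.33$, $\gamma(4)\approx0.85$ and $\gamma(10)\approx0.94$.

The inequality $\gamma(r)>0$ is a form of resistance that general learners lack.

**Proposition 1.** *For every $r>0$ there is $c>0$ with the following property. For all large $n$, there is a family of distributions on which some learner has error $e^{-\Omega(n)}$ from $n$ clean examples, while every learner has worst-case excess error at least $c$ from $\lfloor rn\rfloor$ corrupted examples.*

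On the other hand, the usual remedy of taking more neighbors does not attain $\gamma(r)$.

**Proposition 2.** *Let $\tau_+=\tau_-=\tau$ and $\omega=-\log(4\tau(1-\tau))$, and fix $k$ and $r$. For all small $\epsilon$, there are $n=\epsilon^{-\Theta(1)}$ and a distribution $\mathcal D$ with $\mathcal E_{\mathcal D}(k,n)\le\epsilon$ such that*

$$\min_K\hat{\mathcal E}_{\mathcal D}(K,\lfloor rn\rfloor)\ge\epsilon^{\,r\omega/(1+r\omega)+o(1)}.$$

Comparing power series gives $\omega=-\log(1-s^2)<s\log\frac{1+s}{1-s}=\mathrm{KL}(p_1\|p_0)$. By (3), the exponent in Proposition 2 is therefore smaller than $\gamma(r)$ for all large $r$. Both propositions are proved in Section 5.2.

The worst distribution in Theorem 1 depends on $n$. We next keep the distribution fixed and let the sample grow.

**Theorem 2.** *Let $0<\lambda<1$. For every learner $\mathcal A$, there is a distribution $\mathcal D$ with uniform instances on $[0,1]$ and deterministic labels such that*

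$$\mathcal E_{\mathcal D}(1,n)=O(n^{-\lambda})\qquad\text{and}\qquad\liminf_{N\to\infty}\frac{\hat{\mathcal E}_{\mathcal D}(\mathcal A,N)}{(\log N/N)^{\lambda}}>0.$$

Thus the noise-free rate of nearest neighbor can be out of reach for every method, even under known symmetric noise. The proof is in Section 5.3, and Corollary 1 gives the matching upper bound.

The logarithm disappears if the clean labels are already random. Define the margin

$$\Delta=\operatorname{ess\,inf}\{|2\eta(x)-1|:\eta(x)\neq1/2\}.$$

Let $I_0(u)=-\frac12\log(1-u^2)$, let $I_1(u)=\mathrm{KL}(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(\theta+su/2))$, and set

$$\rho(\Delta)=\max_{|u|\le\Delta}\frac{I_0(u)}{I_1(u)},\qquad \rho(0)=\frac{4\theta(1-\theta)}{s^2}>1,$$

where the ratio is extended continuously to $u=0$.

**Theorem 3.** *Let $\mathcal D$ be any distribution on $\mathbb R^d\times\{0,1\}$ with $\Pr[\eta(x)\notin\{0,1/2,1\}]>0$, so that $\Delta<1$. If $k\to\infty$, $k/n\to0$ and $N/n\to r>\rho(\Delta)$, then*

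$$\min_K\hat{\mathcal E}_{\mathcal D}(K,N)\le\Big(\min\big\{2,\sqrt{r/\rho(0)}\big\}+o(1)\Big)\,\mathcal E_{\mathcal D}(k,n).$$

The proof is in Section 5.4. For $\Delta=0$ and symmetric noise, about $(1-2\tau)^{-2}n$ noisy examples therefore match $n$ clean ones. This is the factor that Cannings, Fan and Samworth (2020) found for smooth distributions, and Theorem 3 shows that it suffices without smoothness. The factor $\rho(\Delta)$ diverges as $\Delta\to1$, which is the setting of Theorem 2.

## 4. The TNN Approach

If clean nearest neighbor is very likely to be right at $x$, then $x$ has a neighborhood of almost pure labels. The size of this neighborhood varies with $x$, and the labels outside it are arbitrary. A vote should therefore finish before it leaves the neighborhood.

Small pure neighborhoods are rare when the clean error is small. An early decision should thus require strong evidence, and a late one should require less. TNN lowers the required evidence linearly.

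**Algorithm 1. Triangular Nearest Neighbor (TNN)**

**Input:** $N$ corrupted examples, an instance $x$, noise bounds $\tau_\pm$, and reference parameters $n,k,\epsilon$.

1. Set $r=N/n$. For $y\in\{0,1\}$, let $\alpha_y$ attain $\gamma_y(r)$ in (2), and set
$$a_y=\frac{\gamma_y(r)\log(1/\epsilon)+rks^2/4}{\alpha_y},\qquad b_y=-\frac{\log M_y(\alpha_y)}{\alpha_y}.$$
2. Let $\hat y_{(1)},\dots,\hat y_{(N)}$ be the labels in order of distance from $x$.
3. For $j=1,\dots,N$, compute $Z_j=\sum_{i\le j}\log\big(p_1(\hat y_{(i)})/p_0(\hat y_{(i)})\big)$.
   - If $Z_j\ge a_1-b_1j$, return $1$.
   - If $-Z_j\ge a_0-b_0j$, return $0$.
4. If neither boundary has been reached, return $1$.

**Theorem 4.** *Let $n\ge\max\{k,4\}$, $e^{-\sqrt n}\le\epsilon<1$ and $r=N/n$. For every distribution $\mathcal D$,*

$$\hat{\mathcal E}_{\mathcal D}(\mathrm{TNN},N)\le3\Big(\frac{11\Lambda}{s^2}\Big)^k\epsilon^{\gamma(r)}\Big(1+\frac{\mathcal E_{\mathcal D}(k,n)}{\epsilon}\Big).$$

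*The bound remains true if the flip probabilities depend on the instance and are only bounded by $\tau_+$ and $\tau_-$.*

The proof is in Section 5.5. Since the constant does not depend on $r$, we may let $r$ grow. This gives a single rule that needs no knowledge of the clean error.

**Corollary 1.** *Fix $k$ and $A\ge1$. Run TNN with $\epsilon=N^{-A}$ and $n=\lfloor s^2N/(A\log N)\rfloor$. For all large $N$ and every $\mathcal D$,*

$$\hat{\mathcal E}_{\mathcal D}(\mathrm{TNN},N)\le9\,(11\Lambda/s^2)^k\big(\mathcal E_{\mathcal D}(k,n)+N^{-A}\big).$$

Indeed, $rs^2\ge\log(1/\epsilon)$, so Lemma 1 gives $\epsilon^{\gamma(r)}\le e\epsilon$. In particular, a noise-free rate $O(n^{-\lambda})$ with $\lambda\le A$ becomes $O((\log N/N)^\lambda)$, which matches Theorem 2.

## 5. Proofs

Throughout this section, $L=\log(1/\epsilon)$.

### 5.1 Proof of Theorem 1

The upper bound follows from Theorem 4, because $L\le\log n\le\sqrt n$ and $\gamma$ is continuous.

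For the lower bound, choose $y$ with $\gamma_y(r)=\gamma(r)=:\gamma$ and drop the subscript $y$ from $M$ and $g$. Let $\alpha$ be a maximizer in (2), and set

$$z=M(\alpha)^{1/\alpha},\qquad u=\frac1{1-rg'(\alpha)},\qquad v=uz,$$

$$D_0=g(\alpha)-\alpha g'(\alpha),\qquad D_1=g(\alpha)+(1-\alpha)g'(\alpha).$$

By Lemma 1 below, $0<v<u\le1$. We claim that

$$ruD_0=\gamma\qquad\text{and}\qquad 1-u+ruD_1=\gamma.\tag{4}$$

If $g'(\alpha)=0$, then $u=1$ and $ruD_0=rg(\alpha)=\gamma$. Otherwise $rg(\alpha)=\alpha=\gamma$, and $ruD_0=u\alpha(1-rg'(\alpha))=\gamma$. The second identity follows from $ru(D_1-D_0)=rug'(\alpha)=u-1$.

*The distributions.* Let $m=\lceil L^k\epsilon^{u-1}\rceil$ and $B=\lfloor n/(8mL)\rfloor$. Since $n\ge1/\epsilon$ and $u>0$, we have $B\ge n/(16mL)$ for small $\epsilon$.

Place in $[0,1]$ one *reservoir* point and $B$ blocks of $m$ pairs. A pair consists of a *candidate* and a *guard*, which are closer to each other than to any other point. In each block, at most one candidate is *active*. The masses and labels are as follows.

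| Point | Mass | True label |
|---|---|---|
| active candidate | $uL/n$ | $y$ |
| inactive candidate | $vL/n$ | $\bar y$ |
| guard | $3L/n$ | $\bar y$ |
| reservoir | the remainder, at least $1/2$ | $\bar y$ |

*The clean error.* A point of mass at least $cL/n$ receives fewer than $k$ of the $n$ examples with probability $O(L^{k-1}\epsilon^c)$. Clean $k$-nearest neighbor is right at every point that receives $k$ examples. It is also right at every inactive candidate whose guard does. The active candidates have total mass at most $1/(8m)$. Hence every distribution in the family satisfies

$$\mathcal E_{\mathcal D}(k,n)=O(L^{k-1}\epsilon^3)+O(L^{k-1}\epsilon^u/m)=O(\epsilon/L),$$

which is at most $\epsilon$ for small $\epsilon$.

*Testing one candidate.* Fix a candidate and the states of all other blocks. Let $P_0$ be the law of one corrupted example when the candidate's block has no active point, and $P_1$ the law when this candidate is active. Let $Q$ agree with $P_0$, except that the observed label at the candidate has the law $q_\alpha$ of Lemma 2. That lemma gives

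$$\mathrm{KL}(Q\|P_0)=\frac{vL}{n}\mathrm{KL}(q_\alpha\|p_{\bar y})=uD_0\frac Ln,$$

$$\mathrm{KL}(Q\|P_1)=\frac{vL}n\big(\mathrm{KL}(q_\alpha\|p_y)+\log z\big)+\frac{(u-v)L}{n}+O\Big(\frac{L^2}{n^2}\Big)=(uD_1+o(1))\frac Ln.$$

The term $(u-v)L/n$ comes from the reservoir.

Both log-likelihood ratios are $O(1)$ at the candidate, $O(L/n)$ at the reservoir, and zero elsewhere. Their sums over $N=\lfloor rn\rfloor$ examples therefore have variance $O(L)$ under $Q^N$. By Chebyshev's inequality, with $Q^N$-probability at least $3/4$,

$$\log(dQ^N/dP_i^N)\le(ruD_i+o(1))L\quad\text{for both } i=0,1.$$

Let $H$ be the event that the learner predicts $y$ at the candidate. Either $H$ or its complement has $Q^N$-probability at least $1/2$. Changing measure on that event and using (4), we obtain

$$P_0^N(H)+\frac1mP_1^N(H^c)\ge\frac14\min\Big\{\epsilon^{ruD_0+o(1)},\frac1m\epsilon^{ruD_1+o(1)}\Big\}=\epsilon^{\gamma+o(1)}.\tag{5}$$

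This is uniform over learners, candidates and the states of the other blocks.

*Averaging.* Independently for each block, activate nothing with probability $1/2$, and otherwise activate a uniformly chosen candidate. Since $u\ge v$, each candidate contributes at least $vL/(2n)$ times the left side of (5) to the average error. Summing over the $Bm$ candidates gives at least $(v/32)\,\epsilon^{\gamma+o(1)}$. Some distribution in the family has at least this error. ∎

**Lemma 1.** *Fix $y$, and write $g=g_y$ and $\gamma_y=\gamma_y(r)$. The maximum in (2) is positive and attained. Every maximizer $\alpha$ lies in $(0,1)$ and satisfies*

1. *$\gamma_y=rg(\alpha)\le\alpha$;*
2. *$g'(\alpha)\le0$, and $\gamma_y=\alpha$ if $g'(\alpha)<0$;*
3. *$r(1-\alpha)\le2\alpha/s^2$.*

*Moreover, $\gamma_y\ge1-1/(rs^2)$ when $rs^2\ge2$, and (3) holds.*

*Proof.* We have

$$g(\alpha)=\min_{w>0}\big\{\alpha+(1-\alpha)w-w^{1-\alpha}M_y(\alpha)\big\},$$

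with the minimum at $w=M_y(\alpha)^{1/\alpha}$. The subtracted term is a sum of exponentials in $\alpha$, so $g$ is concave. Also $g(1)=0$.

The total variation distance between $p_0$ and $p_1$ is $s$, so Cauchy–Schwarz gives $s^2\le1-M_y(1/2)^2=2g(1/2)$. By concavity,

$$g(\alpha)\ge(1-\alpha)s^2\quad\text{for }1/2\le\alpha\le1.\tag{6}$$

The objective in (2) is continuous, is positive at $1/2$, and tends to zero at both ends. Hence its maximum is attained in $(0,1)$.

If $rg(\alpha)>\alpha$ or $g'(\alpha)>0$, a slightly larger $\alpha$ increases the objective. If $g'(\alpha)<0$ and $rg(\alpha)<\alpha$, a slightly smaller one does. This proves items 1 and 2.

For $\alpha\ge1/2$, item 3 follows from (6) and item 1. For $\alpha<1/2$, we have $\min\{1/2,rs^2/2\}\le\gamma_y\le\alpha$, which forces $r\le2\alpha/s^2$.

Substituting $\alpha=1-1/(rs^2)$ in (6) gives the stated lower bound on $\gamma_y$. It follows that the maximizer tends to $1$ as $r\to\infty$. Lemma 2 gives $g'(1)=-\mathrm{KL}(p_y\|p_{\bar y})<0$, so eventually

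$$\gamma_y=\alpha=rg(\alpha)\sim r(1-\alpha)\mathrm{KL}(p_y\|p_{\bar y}).$$

This yields (3). ∎

**Lemma 2.** *Let $z=M_y(\alpha)^{1/\alpha}$ and $q_\alpha=p_y^\alpha p_{\bar y}^{1-\alpha}/M_y(\alpha)$. Then*

$$g_y(\alpha)-\alpha g_y'(\alpha)=z\,\mathrm{KL}(q_\alpha\|p_{\bar y}),$$

$$g_y(\alpha)+(1-\alpha)g_y'(\alpha)=z\,\mathrm{KL}(q_\alpha\|p_y)+z\log z+1-z.$$

*Proof.* Let $\psi=\log M_y$. Direct calculation gives

$$\mathrm{KL}(q_\alpha\|p_{\bar y})=\alpha\psi'-\psi,\qquad \mathrm{KL}(q_\alpha\|p_y)=-(1-\alpha)\psi'-\psi.$$

Since $\log z=\psi/\alpha$, we have $g_y'=1-z-z(\alpha\psi'-\psi)/\alpha$. Both identities follow by substitution. ∎

### 5.2 Proofs of Propositions 1 and 2

*Proposition 1.* Fix $p\in(0,1/2)$ with $\log(1/p)\ge16r\,\mathrm{KL}(p_1\|p_0)$, and let $m=\lceil p^{-np/4}\rceil$. An instance has $m$ independent $\mathrm{Ber}(p)$ coordinates. Its label is coordinate $i$, where $i$ is unknown.

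The clean learner outputs any coordinate consistent with the sample. Except with probability $e^{-np/8}$, at least $np/2$ labels equal $1$. Each wrong coordinate is then consistent with probability at most $p^{np/2}$. The error is thus at most $e^{-np/8}+p^{np/4}$.

The law of a corrupted example has divergence $p\,\mathrm{KL}(p_1\|p_0)$ from its law under the all-zero labeling. The mutual information between a uniform $i$ and the corrupted sample is therefore at most $rnp\,\mathrm{KL}(p_1\|p_0)\le\frac14\log m$. By Fano's inequality, $i$ is identified with probability at most $1/2$ for large $n$.

Two coordinates disagree with probability $2p(1-p)$, so any classifier with error below $p(1-p)$ identifies $i$. We may take $c=p(1-p)/2$. ∎

*Proposition 2.* Let $u=1/(1+r\omega)$ and $n=\lceil L^{k+1}\epsilon^{u-1}\rceil$. Put mass $uL/n$ on a point $x_1$ with label $1$, and the rest on a point $x_0$ with label $0$. As in Section 5.1, the clean error is $O(L^k\epsilon^u/n)+e^{-\Omega(n)}\le\epsilon$. Fix $\delta>0$.

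Suppose that $K\ge(2+\delta)ruL$. With probability tending to one, at most $(1+\delta/4)ruL$ examples lie at $x_1$. The mean vote at $x_1$ is then below $1/2$ by a constant, so the prediction there is wrong with probability tending to one. The error is at least $(1-o(1))uL/n=\epsilon^{1-u+o(1)}$.

Suppose that $K<(2+\delta)ruL$. With probability tending to one, all $K$ neighbors of $x_0$ lie at $x_0$. The vote there is then wrong with probability at least

$$\Pr[\mathrm{Bin}(K,\tau)=\lceil K/2\rceil]\ge\frac{\tau e^{-\omega K/2}}{K+1}\ge\epsilon^{(1+\delta/2)ru\omega+o(1)}.$$

Since $ru\omega=1-u=r\omega/(1+r\omega)$, letting $\delta\to0$ completes the proof. ∎

### 5.3 Proof of Theorem 2

Let $m_j=\lfloor2^j/j^2\rfloor$ and $\pi_j=j^22^{-\lambda j}$. Choose $j_0\ge2$ such that $m_j\ge1$ and $\pi_j\le1/2$ for all $j\ge j_0$. At each level $j\ge j_0$, take $m_j$ intervals of length $2^{-j}$. Their total length is less than one, so they can all be placed disjointly in $[0,1]$.

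Mark each interval of level $j$ independently with probability $\pi_j$. The label is $1$ on marked intervals and $0$ elsewhere. The expected number of marks at level $j$ is $\mu_j=\pi_jm_j\asymp2^{(1-\lambda)j}$. We show that almost every marking has both required properties.

*Clean labels.* Among $n+1$ distinct points on a line, each is the nearest neighbor of at most two others. For each endpoint of an interval $J$, at most two points have their nearest neighbor on the opposite side. By exchangeability, the probability that exactly one of the test point and its neighbor lies in $J$ is at most $\min\{3|J|,4/n\}$.

By Chernoff's bound and the Borel–Cantelli lemma, almost surely all but finitely many levels have at most $2\mu_j$ marks. Hence

$$\mathcal E_{\mathcal D}(1,n)=O\Big(\sum_j2^{(1-\lambda)j}\min\{2^{-j},1/n\}\Big)=O(n^{-\lambda}).$$

*Corrupted labels.* Let $\kappa=\lambda/(32\log_2\Lambda)$, and let $j$ be the first level with $N2^{-j}\le\kappa j$. Then $2^{-j}\asymp\log N/N$. We consider only this level and write $\mu=\mu_j$. Call an interval *light* if it contains at most $8\kappa j$ training instances.

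Except with probability $e^{-\Omega(\mu)}$, the level contains at most $2\kappa jm_j$ instances, so at least three quarters of its intervals are light. The marks are independent of the instances. Hence, except with probability $e^{-\Omega(\mu)}$, at most $2\mu$ intervals are marked and at least $\mu/2$ of these are light.

Call an interval *claimed* if the learned classifier equals $1$ on at least half of it. Suppose that the error is below $2^{-j}\mu/8$. Then the claimed and marked sets differ in fewer than $\mu/4$ intervals. On the event above, at most $3\mu$ intervals are therefore claimed, and at least $\mu/4$ of them are both light and marked.

Condition on the corrupted sample and the learner's randomness. This fixes the claimed and light intervals, and the marks remain independent. Each observed label changes the odds of a mark by a factor at most $\Lambda$. For large $j$, a light interval is thus marked with conditional probability at most

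$$2\pi_j\Lambda^{8\kappa j}\le2^{-\lambda j/2}.$$

A union bound over subsets of the claimed intervals shows that the outcome in the preceding paragraph has probability at most $2^{3\mu}2^{-\lambda j\mu/8}$.

The error is therefore below $2^{-j}\mu/8$ with probability $e^{-\Omega(\mu)}$. This is summable over $N$, because $\mu$ grows polynomially in $N$. For almost every marking, the conditional probability of this event then tends to zero. Consequently

$$\hat{\mathcal E}_{\mathcal D}(\mathcal A,N)\ge2^{-j}\mu/16\asymp(\log N/N)^\lambda$$

for all large $N$. ∎

### 5.4 Proof of Theorem 3

The function $\rho$ is continuous. Choose $\Delta'\in(\Delta,1)$ and a small $\delta>0$ with $(1-\delta)r\ge(1+\delta)\rho(\Delta')$. Let $\mathcal K$ be the set of integers in $[(1-\delta)rk,(1+\delta)rk]$.

For a test instance $x$, let $u_x(t)=E[2y_i-1\mid T_i\le t]$. Given that the $(j+1)$-th smallest rank equals $t$, the sum of the $j$ nearest labels is binomial. Its success probability is $(1+u_x(t))/2$ for clean labels and $\theta+su_x(t)/2$ for corrupted labels.

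When $h^*(x)=1$, the two rules therefore disagree with $h^*(x)$ with conditional probabilities

$$f_k(u)=\Pr[\mathrm{Bin}(k,\tfrac{1+u}2)<k/2],\qquad\hat f_K(u)=\Pr[\mathrm{Bin}(K,\theta+\tfrac{su}2)<\theta K],$$

evaluated at $u=u_x(t)$. When $h^*(x)=0$, we use the complementary tails. The estimates below then hold with $u$ replaced by $-u$.

*Comparing the two votes.* Changing measure from $\mathrm{Bin}(k,1/2)$ on the range $[k/2-\sqrt k,k/2)$ gives constants $c,C>0$ such that

$$f_k(u)\ge c\exp\big(-kI_0(u)-Cu\sqrt k\big)\quad\text{for }0\le u\le\Delta'.\tag{7}$$

For the same $u$ and for $K\in\mathcal K$, Chernoff's bound gives

$$\hat f_K(u)\le e^{-KI_1(u)}\le e^{-(1+\delta)kI_0(u)}.$$

Let $W$ be a large constant, and distinguish three ranges.

- If $u>\Delta'$, monotonicity gives $\hat f_K(u)\le e^{-(1+\delta)kI_0(\Delta')}$.
- If $W/\sqrt k<u\le\Delta'$, then $\hat f_K(u)\le f_k(u)$ by (7) and $I_0(u)\ge u^2/2$.
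- If $u\le W/\sqrt k$, then uniformly $f_k(u)=\Phi(-u\sqrt k)+o(1)$ and $\hat f_K(u)=\Phi(-\sigma u\sqrt k)+o(1)$. Here $\Phi$ is the normal distribution function and $\sigma=\sqrt{K/(k\rho(0))}\ge1$. This follows from the Berry–Esseen theorem for bounded $u\sqrt k$, and from monotonicity as $u\sqrt k\to-\infty$.

In the third range, $\Phi(-u\sqrt k)\ge\Phi(-W)>0$. Also $\Phi(\sigma t)\le\min\{2,\sigma\}\Phi(t)$ for all real $t$, by monotonicity for $t\le0$ and concavity for $t\ge0$. With $c_\delta=\min\{2,\sqrt{(1+\delta)r/\rho(0)}\}$, we conclude that

$$\hat f_K(u)\le(c_\delta+o(1))f_k(u)+e^{-(1+\delta)kI_0(\Delta')}\tag{8}$$

uniformly over $u\in[-1,1]$ and $K\in\mathcal K$.

*Matching the two neighborhoods.* Let $T^*$ be the $(k+1)$-th smallest rank among the first $n$ examples. Let $K^*$ count the ranks below $T^*$ among all $N$ examples.

The variable $K^*$ depends only on the permutation that sorts the ranks. It is therefore independent of their order statistics, and its law does not depend on $x$. Given $T^*$, we have $K^*-k\sim\mathrm{Bin}(N-n,T^*)$. Since $nT^*/k\to1$ in probability, $\Pr[K^*\in\mathcal K]\to1$.

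By (1) and (8),

$$\begin{aligned}\sum_{K\in\mathcal K}\Pr[K^*=K]\,\hat{\mathcal E}_{\mathcal D}(K,N)&=E\big[|2\eta(x)-1|\,I[K^*\in\mathcal K]\,\hat f_{K^*}(u_x(T^*))\big]\\&\le(c_\delta+o(1))\,\mathcal E_{\mathcal D}(k,n)+e^{-(1+\delta)kI_0(\Delta')}.\end{aligned}\tag{9}$$

*The remainder is negligible.* The value $u_x(t)$ is a convex combination of the averages of $2\eta-1$ over an open and a closed ball around $x$. By the Lebesgue–Besicovitch differentiation theorem, it tends to $2\eta(x)-1$ as $t\to0$, for almost every $x$.

The set $\{0<|2\eta(x)-1|<\Delta'\}$ has positive probability, and $T^*\to0$ in probability. Hence (7) gives

$$\mathcal E_{\mathcal D}(k,n)\ge c'\exp\big(-kI_0(\Delta')-C\sqrt k\big)$$

for some $c'>0$. The last term of (9) is thus $o(\mathcal E_{\mathcal D}(k,n))$. The left side of (9) is at least $(1-o(1))\min_K\hat{\mathcal E}_{\mathcal D}(K,N)$. Letting $\delta\to0$ completes the proof. ∎

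### 5.5 Proof of Theorem 4

Fix $x$ and let $y=h^*(x)$. Let $q$ be the probability that clean $k$-nearest neighbor with $n$ examples predicts $\bar y$ at $x$. By (1), it suffices to prove

$$\Pr[\text{TNN returns }\bar y]\le3(11\Lambda/s^2)^k\epsilon^{\gamma(r)}(1+q/\epsilon).\tag{10}$$

*An almost pure neighborhood.* Call an example *opposing* if its true label is $\bar y$. Let $F(t)$ be the probability that an example is opposing and has rank at most $t$. This function is continuous. Put $\delta=s^2/(4\Lambda)$, and let $t$ be the largest point of $[0,L/n]$ with $F(t)\le\delta k/n$. The assumptions give $t\le1/2$ and $nt^2\le1$.

If $t<L/n$, then $F(t)=\delta k/n$. The clean rule predicts $\bar y$ whenever exactly $k$ examples have rank at most $t$ and all of them are opposing. Hence

$$q\ge\binom nk\Big(\frac{\delta k}n\Big)^k(1-t)^{n-k}\ge\delta^ke^{-nt-nt^2}\ge\delta^ke^{-nt-1}.$$

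If $t=L/n$, then $e^{-nt}=\epsilon$. In both cases,

$$e^{-nt}\le\epsilon+e\delta^{-k}q.\tag{11}$$

Among the $N$ corrupted examples, let $J$ have rank at most $t$, and let $V$ of these be opposing. Write $\ell(\hat y)=\log(p_y(\hat y)/p_{\bar y}(\hat y))$ and $S_j=\sum_{i\le j}\ell(\hat y_{(i)})$. Note that $\ell(\bar y)<0<\ell(y)$ and $|\ell|\le\log\Lambda$.

If TNN returns $\bar y$, then at least one of the following events occurs:

$$\Gamma_1=\{-S_j+b_{\bar y}j\ge a_{\bar y}\text{ for some }j\le J\},\qquad\Gamma_2=\{S_J+b_yJ<a_y\}.$$

Indeed, if neither occurs, the algorithm stops by step $J$ without having reached the boundary for $\bar y$.

*Bounding $\Gamma_1$.* Write $\alpha,a,b$ for the parameters of $\bar y$, and let $\xi(\hat y)=\exp(\alpha(b-\ell(\hat y)))$. Under $p_y$, the mean of $\xi$ is $e^{\alpha b}M_{\bar y}(\alpha)=1$. Since $\xi$ is larger at $\bar y$ than at $y$, its mean is at most $1$ for any smaller flip probability. Also $\xi\le1/p_y(\bar y)\le\Lambda$.

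Condition on the instances, ranks and true labels. Take the product of the $\xi(\hat y_{(i)})$ over $i\le j$, and divide it by $\Lambda$ for each opposing example among the first $j$. This is a nonnegative supermartingale starting at $1$. On $\Gamma_1$ it reaches $e^{\alpha a}\Lambda^{-V}$.

The maximal inequality and $V\sim\mathrm{Bin}(N,F(t))$ give

$$\Pr[\Gamma_1]\le e^{-\alpha a}E[\Lambda^V]\le\exp(-\alpha a+rks^2/4)=\epsilon^{\gamma_{\bar y}(r)}.\tag{12}$$

*Bounding $\Gamma_2$.* Now write $\alpha,a,b$ for the parameters of $y$. Put $\beta=1-\alpha$, $z=e^{-b}$ and $\zeta(\hat y)=\exp(-\beta(\ell(\hat y)+b))$.

Under $p_y$, the mean of $\zeta$ is $e^{-\beta b}M_y(\alpha)=z$. Again, a smaller flip probability only lowers the mean. The two values of $\zeta$ differ by at most $\Lambda^\beta-\Lambda^{-\beta}\le\beta\Lambda$, where the inequality follows from convexity in $\beta\in[0,1]$. Hence $\zeta\le z+\beta\Lambda$ always, and in particular for opposing examples.

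By Markov's inequality and the independence of the $N$ examples,

$$\begin{aligned}\Pr[\Gamma_2]&\le e^{\beta a}\,E\prod_{i:T_i\le t}\zeta(\hat y_i)\le e^{\beta a}\big(1-t(1-z)+\beta\Lambda F(t)\big)^N\\&\le\exp\big(\beta a-Nt(1-z)+\beta rks^2/4\big).\end{aligned}$$

Let $c=r(1-z)$. Item 1 of Lemma 1 gives $c=\gamma_y(r)/\alpha\le1$, so $a=cL+rks^2/(4\alpha)$. Item 3 gives

$$\frac{\beta rks^2}4\Big(1+\frac1\alpha\Big)\le\frac{\beta rks^2}{2\alpha}\le k.$$

Combining these with (11), we obtain

$$\Pr[\Gamma_2]\le e^k\epsilon^{-\beta c}\big(\epsilon+e\delta^{-k}q\big)^c\le e^k\epsilon^{\gamma_y(r)}\big(1+e\delta^{-k}q/\epsilon\big).\tag{13}$$

Since $e/\delta\le11\Lambda/s^2$, adding (12) and (13) proves (10). ∎

## 6. Conclusion

This work compares learning from noisy labels with noise-free nearest neighbor on the same, arbitrary distribution. For fixed $k$, noise turns an error $\epsilon$ into $\epsilon^{\gamma(r)+o(1)}$ in the worst case, and TNN attains this exponent. On a single distribution, noise costs a constant factor in sample size when the clean labels are random, and it can cost a logarithmic factor when they are deterministic.

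Three questions remain open. We do not know the exact exponent when $k$ is of order $\log(1/\epsilon)$, or whether $\rho(\Delta)$ is the best factor for $\Delta>0$. The constants in TNN were chosen for the proof, and their tuning on real data has not been studied.
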